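# Learning Higher-Order Markov Random Fields in Fixed Polynomial Time under a Random External Field

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a binary Markov random field with $n$ variables, degree $d$ and interactions of arbitrary order from independent samples. Existing general algorithms take time $n^{\Omega(d)}$, and noisy parities suggest that this is unavoidable even at high temperature. We show that a small random external field removes this barrier for every model that satisfies a Poincaré inequality. The graph and all interactions remain adversarial. There are three results: 1) under any distribution smoothed in this way that satisfies the inequality, all large cumulants of order at most $K$ can be found in time $K^{O(K)}\mathrm{poly}(n)$; 2) this gives least squares regression against degree-$k$ polynomials of bounded coefficient norm in time $k^{O(k)}\mathrm{poly}(n)$, without knowledge of the distribution; 3) the graph and all parameters of the Markov random field can be learned in time $d^{O(d)}\mathrm{poly}(n)$. In each bound the exponent of $n$ is an absolute constant.

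## 1. Introduction

Learning a graphical model from data is a basic problem of unsupervised learning. A binary Markov random field (MRF) is a distribution
$$
\mu_h(x)\ \propto\ \exp\Big(\sum_{S\ne\emptyset}J_S\chi_S(x)+\sum_{j=1}^n h_jx_j\Big),\qquad x\in\{\pm1\}^n, \tag{1}
$$
where $\chi_S(x)=\prod_{j\in S}x_j$. Two variables are neighbors if they lie in a common set $S$ with $J_S\neq0$. We assume that each variable has at most $d$ neighbors and that $\sum_{S\ni i}|J_S|\le\beta$ for every $i$. An estimate can be judged by (i) its parameter error, (ii) its total variation error, and (iii) whether it recovers the graph.

For interactions of order $t$, these problems can be solved in time $n^{O(t)}$ (Klivans and Meka, 2017; Hamilton et al., 2017). The order can be $d+1$, and a single interaction of that order encodes a noisy parity. Statistical query algorithms therefore need time $n^{\Omega(d)}$ (Bresler et al., 2014).

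Two ways around this barrier have been studied. One assumes that correlations decay and that neighbors are strongly correlated (Bresler et al., 2008). The other replaces independent samples by a trajectory of the Glauber dynamics (Gaitonde et al., 2025).

Smoothed analysis suggests a third. Parities become easy when the biases of a product distribution are slightly perturbed (Kalai et al., 2009). Chandrasekaran and Klivans (2025) extended this result to juntas under an MRF with a perturbed external field. Their algorithm needs the graph, however, and they obtain it with a worst-case $n^{O(t)}$ learner. We ask whether the random field makes the MRF itself easy to learn.

There are two difficulties. First, all $n$ neighborhoods must be found, and at the least favorable vertex the field creates only a signal of size $n^{-\Omega(1)}$. Polynomially many non-neighbors can have a larger correlation with that vertex. Second, the natural replacements for Fourier coefficients are cumulants. A cumulant of order $K$ is a rational function of degree up to $K$ in each $e^{2h_j}$, so general anticoncentration bounds put $K$ back into the exponent of $n$.

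We answer the question positively for models that satisfy a Poincaré inequality, and make the following contributions.

**Smoothed Analysis of Cumulant Search.** We prove that, after smoothing, every large cumulant can be reached from cumulants of lower order that are smaller by only a fixed polynomial factor. The proof rests on a dichotomy. Either a cumulant is dominated by a product of lower-order cumulants, or it is nearly constant on a small box of fields. In the second case, deleting a variable gives a cumulant that is monotone in that variable's field and hence rarely small.

**Learning MRFs and Decision Trees.** The large cumulants supply a short list of candidates for each step of greedy regression over all $n^{O(k)}$ monomials. A backward elimination step then recovers the MRF. The same regression learns decision trees under unknown dependent distributions.

### 1.1 Notation

We work in a setting more general than (1). Let $n\ge2$ and $V=\{0,1,\dots,n\}$, where coordinate $0$ is a label. For an arbitrary distribution $\nu$ on $\{\pm1\}^V$, put
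$$
\mu_h(x)\ \propto\ \nu(x)\exp\Big(\sum_{j=1}^nh_jx_j\Big).
$$
Here and in (1), the $h_j$ are independent and uniform on $[-\sigma,\sigma]$, with $0<\sigma\le1$. They are drawn once and are hidden from the learner. They do not change the conditional law of the label.

For a multilinear polynomial $g$, let $\|g\|_1$ be the sum of the absolute values of its coefficients, $\|g\|_2^2=\mathbb E\,g(X)^2$, and $D_jg$ its derivative in $x_j$. We say that $\mu_h$ satisfies the **low-degree Poincaré inequality** $\mathrm{PI}(K,\Gamma)$ if
$$
\operatorname{Var}(g)\le\Gamma\sum_{j=1}^n\|D_jg\|_2^2 \tag{2}
$$
for every multilinear $g(x_1,\dots,x_n)$ of degree at most $K$. Write $\Lambda=\sum_{s=0}^K\Gamma^s/s!\le e^\Gamma$.

The phrase "under $\mathrm{PI}(K,\Gamma)$, with probability $1-\delta$" means that the event that (2) holds and the conclusion fails has probability at most $\delta$, over $h$ and the sample.

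Let $\partial_A=\prod_{v\in A}\partial/\partial t_v$. For nonempty $A\subseteq V$, the cumulant and its normalization are
$$
\kappa_A=\partial_A\log\mathbb E\,e^{t\cdot X}\Big|_{t=0},\qquad q_A=\frac{\kappa_A}{2^{|A|-1}(|A|-1)!}.
$$
Lemma 1 shows that $|q_A|\le1$. Hats denote empirical quantities. We write $A+v$ and $A-v$ for adding and deleting an element.

Fix $K\ge2$. For a nonempty root set $T$, a **$T$-chain** is a sequence of sets $B_1,\dots,B_r$, possibly empty, with two properties:

- Each $B_j$ meets $T\cup B_1\cup\dots\cup B_{j-1}$ but is not contained in it.
- The **support** $T\cup B_1\cup\dots\cup B_r$ has at most $K$ elements.

Its **weight** is $\prod_j|q_{B_j}|$. A **cluster** is a chain with a singleton root. Let $\omega(A)$ be the largest weight of a cluster with support $A$. In particular, $\omega(A)\ge|q_A|$.

## 2. Related Work

Bresler (2015) learned bounded-degree Ising models in nearly quadratic time by greedy selection followed by pruning. Hamilton et al. (2017) extended this method to higher-order interactions. Klivans and Meka (2017) and Vuffray et al. (2020) used regression on all monomials of the relevant order. These algorithms work at every temperature, but their exponent grows with the order. Gaitonde et al. (2025) removed this dependence by using dynamical observations.

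Kalai et al. (2009) learned decision trees and DNF formulas under smoothed product distributions. They find large Fourier coefficients by growing sets one element at a time, and our search follows that strategy. Their analysis uses orthogonality and the multilinear dependence of the coefficients on the biases. Neither is available here. Chandrasekaran and Klivans (2025) handle dependence by conditioning on neighborhoods in a known graph. Chandrasekaran et al. (2026) develop low-degree learning under graphical models. Our concern is to avoid enumerating all low-degree monomials.

We also use three standard techniques: iterating a Poincaré inequality on higher derivatives (see Bobkov et al., 2019), the perturbation argument of Holley and Stroock (1987), and the method of Frank and Wolfe (1956) with an approximate selection rule (Temlyakov, 2000).

## 3. The Cumulant Search Algorithm

Algorithm 1 builds a family of candidate sets in order of size. A set becomes a candidate if smaller candidates form a heavy cluster on it, or on all but one of its elements. Given a target level $\tau\in(0,1)$ and a failure probability $\delta\in(0,1)$, set
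$$
\ell=\frac{\sigma}{4K^3},\quad W=(K\Lambda)^K,\quad
\theta=\tau\Big(\frac{\delta\tau^2}{8(n+1)W}\Big)^2\Big(\frac{\ell}{16}\Big)^K,\quad
\zeta=\frac{\theta}{8K^{2K+2}}. \tag{3}
$$

**Algorithm 1: Cumulant search $(K,\tau,\delta)$**

1. Draw $\lceil2\zeta^{-2}\ln(4(n+2)^K/\delta)\rceil$ samples.
2. Let $\mathcal C$ consist of all two-element subsets of $V$.
3. For $s=3,\dots,K$:
   - Enumerate the clusters with members in $\mathcal C$ and empirical weight at least $\theta/2$.
   - For the support $U$ of each such cluster, add to $\mathcal C$ every $s$-element set of the form $U$ or $U+v$.
4. Return $\mathcal C$.

Algorithm 2 uses this family for regression. A forward step would ideally select the monomial with the largest gradient. We search only the monomials that heavy chains connect to the current residual. The inputs are a degree $k\ge1$, a norm bound $L\ge1$ and an accuracy $\varepsilon\in(0,1)$. Set
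$$
K=2k,\quad H=(16k^3)^k,\quad M=HL,\quad \tau=\frac{\varepsilon}{2^{k+5}M^2},\quad a=\frac{\varepsilon}{16M^2}. \tag{4}
$$

**Algorithm 2: Greedy regression $(k,L,\varepsilon,\delta)$**

1. Run Algorithm 1 to obtain $\mathcal C$, and keep its sample. Set $g=0$.
2. Repeat $\lceil a^{-1}\ln(2/\varepsilon)\rceil$ times:
   - Write the residual as $z=x_0-g=\sum_Tz_T\chi_T$.
   - For each nonempty $T$ with $z_T\ne0$, enumerate the $T$-chains with members in $\mathcal C$ and empirical weight at least $\tau/2$.
   - Let $\mathcal N$ consist of $\emptyset$ and all $S\subseteq[n]$ with $|S|\le k$ that lie in the support of one of these chains.
   - Choose $S\in\mathcal N$ and $s\in\{\pm1\}$ maximizing $s\,\widehat{\mathbb E}[z\chi_S]$.
   - Set $g\leftarrow(1-a)g+aMs\chi_S$.
3. Return $g$.

To learn an MRF, we run Algorithm 2 with each $X_i$ as the label. A backward step discards every variable $j$ for which $D_jg$ is small. We then estimate the conditional law of $X_i$ given the remaining variables. Appendix C specifies the thresholds.

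## 4. Theoretical Analysis

We first give the guarantees for the search and for regression, and then the main result on MRFs. We next compare it with earlier bounds and specialize it to high temperature. All constants in $O(\cdot)$ are absolute in the formal statements. Proofs are in the Appendix.

### 4.1 Guarantees for Search, Regression, and Structure Learning

**Theorem 1.** *Let $\nu$ be arbitrary. Under $\mathrm{PI}(K,\Gamma)$, with probability $1-\delta$, Algorithm 1 returns a family containing every $A\subseteq V$ with $2\le|A|\le K$ and $|q_A|\ge\tau$, using samples and time at most*
$$
(K\Lambda/\sigma)^{O(K)}\,\big(n/(\tau\delta)\big)^{O(1)}.
$$

**Theorem 2.** *Let $\nu$ be arbitrary. Under $\mathrm{PI}(2k,\Gamma)$, with probability $1-\delta$, Algorithm 2 returns $g$ with*
$$
\mathbb E(X_0-g)^2\le\min_{\deg g^*\le k,\ \|g^*\|_1\le L}\mathbb E(X_0-g^*)^2+\varepsilon,
$$
*where $g^*$ ranges over polynomials in $x_1,\dots,x_n$. It uses samples and time at most $(2k\Lambda/\sigma)^{O(k)}(nL/(\varepsilon\delta))^{O(1)}$.*

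Let $J^h$ denote the coefficients in (1), with each $h_j$ absorbed into $J_{\{j\}}$.

**Theorem 3.** *Consider any model (1), and let $\varepsilon\in(0,1)$. Under $\mathrm{PI}(2d,\Gamma)$, with probability $1-\delta$, one can compute $\widehat J$ with*
$$
\sum_{S\neq\emptyset}|\widehat J_S-J^h_S|\le\varepsilon
$$
*using samples and time at most*
$$
\big(2d\,e^\beta\Lambda/\sigma\big)^{O(d)}\,\big(n/(\varepsilon\delta)\big)^{O(1)}.
$$
*The MRF with coefficients $\widehat J$ is within $2\varepsilon$ of $\mu_h$ in total variation. If every edge lies in a set $S$ with $|J_S|\ge\alpha$ and $\varepsilon\le\alpha/3$, then thresholding $\widehat J$ at $\alpha/2$ recovers the graph.*

For constant $\beta$, $\Gamma$ and $\sigma$, this is polynomial time up to $d=O(\log n/\log\log n)$. The parameter and total variation guarantees require no lower bound on the interaction strengths.

Condition (2) follows from a spectral gap of $1/(\Gamma n)$ for the Glauber dynamics, because $\operatorname{Var}(g\mid X_{-j})\le(D_jg)^2$. We need it only for low-degree polynomials and only at the realized field.

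### 4.2 Comparison for General Markov Random Fields

The table shows the dependence on $n$ when interactions may have order $d+1$.

| Method | Data | Additional assumption | Time |
|---|---|---|---|
| Klivans and Meka (2017); Hamilton et al. (2017) | independent | none | $n^{\Theta(d)}$ |
| Gaitonde et al. (2025) | Glauber trajectory | none | $\widetilde O_d(n^2)$ |
| Theorem 3 | independent | random field and (2) | $O_d(n^{O(1)})$ |

Our bound does not follow from screening by correlation. Bresler et al. (2008) search exhaustively among the variables whose correlation with $X_i$ is comparable to the weakest edge correlation. After smoothing, that correlation can be $n^{-\Omega(1)}$. For a fixed decay rate, their bound is then again $n^{\Omega(d)}$.

The improvement in time has a cost in samples. We use $\mathrm{poly}(n)$ samples for graph recovery, whereas the algorithms in the first row use $O_d(\log n)$.

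### 4.3 A Special Case: High Temperature

Under Dobrushin's condition, (2) holds for every field.

**Corollary 1.** *Suppose $\sum_{S\ni i}(|S|-1)|J_S|\le\lambda<1$ for all $i$. Then the conclusions of Theorem 3 hold with probability $1-\delta$, with $\Gamma=1/(1-\lambda)$.*

This class contains the hard instances. A single interaction of order $d+1$ and strength $1/(2d)$ satisfies the hypothesis with $\lambda=1/2$, and at $h=0$ it is a noisy parity. High temperature alone therefore does not remove the barrier.

## 5. Application: Decision Trees under Unknown Dependent Distributions

A decision tree of depth $k$ is a polynomial of degree at most $k$ with $\|\cdot\|_1\le2^k$. Also $\Pr[\operatorname{sign}g\ne X_0]\le\mathbb E(X_0-g)^2$. Theorem 2 therefore gives the following.

**Corollary 2.** *Suppose the label is computed by a decision tree of depth $k$, and the distribution of the features before smoothing is arbitrary. Under $\mathrm{PI}(2k,\Gamma)$, with probability $1-\delta$, a classifier with error at most $\varepsilon$ is found in time $(2k\Lambda/\sigma)^{O(k)}(n/(\varepsilon\delta))^{O(1)}$.*

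For constant $\Gamma,\sigma$ and logarithmic depth, the time is $n^{O(\log\log n)}$, compared with $n^{O(\log n)}$ for regression on all monomials. Kalai et al. (2009) obtain polynomial time for product distributions, and Chandrasekaran and Klivans (2025) obtain it for juntas under an MRF with a known sparse graph. Corollary 2 does not require the distribution to have a sparse graph at all.

## 6. Conclusion

A random external field removes the noisy parity barrier for MRFs that satisfy a Poincaré inequality. We showed that (i) their large cumulants can be found in fixed polynomial time, (ii) these cumulants support greedy regression, and (iii) regression followed by backward elimination recovers the model. Two questions remain. We do not know whether (2) can be dropped, which would cover models with long-range order. We also do not know whether $d^{O(d)}$ can be improved to $2^{O(d)}$.

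# Appendix: Proofs

## A. Proofs of the Cumulant Search

Lemmas 1 and 2 collect algebraic facts. Lemma 3 bounds the number of heavy chains. Lemmas 4 and 5 are the main step: they show that a heavy set is likely to be reached, and they hold for every $\nu$ without (2). Theorem 1 follows at the end of the section.

Let $\mathbb E_t$ denote expectation after tilting $\mu_h$ by $e^{t\cdot x}$. Define the Appell polynomials
$$
P_A(x)=\partial_A\frac{e^{t\cdot x}}{\mathbb E\,e^{t\cdot X}}\bigg|_{t=0}.
$$

**Lemma 1.** *For every function $f$, $\mathbb E[fP_A]=\partial_A\mathbb E_t[f]|_{t=0}$. We have $D_jP_A=P_{A-j}$ for $j\in A$, and $D_jP_A=0$ otherwise. Moreover,*
$$
\chi_A=\sum_{B\subseteq A}P_B\,\mathbb E\chi_{A\setminus B},\qquad \|P_A\|_1\le2^{|A|}|A|!,\qquad |q_A|\le1. \tag{5}
$$

*Proof.* The first claim follows by differentiating under the expectation. Leibniz's rule gives $P_A=\sum_{B\subseteq A}c_{A\setminus B}\chi_B$, where $c_D=\partial_D(1/\mathbb E e^{t\cdot X})|_{t=0}$. This proves the claim about $D_j$. Applying Leibniz's rule to the product of $e^{t\cdot x}/\mathbb Ee^{t\cdot X}$ and $\mathbb Ee^{t\cdot X}$ gives the identity in (5).

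Let $s=|A|$. Since $P_\emptyset=1$, that identity and induction give
$$
\|P_A\|_1\le1+2^ss!\sum_{j=1}^s\frac{2^{-j}}{j!}\le2^ss!.
$$
The last inequality is an equality for $s=1$. For $s\ge2$ it holds because the sum is below $0.65$. Finally, $\kappa_{A+v}=\mathbb E[X_vP_A]$ for $v\notin A$, so $|q_{A+v}|\le1$. ∎

We will use the following consequence, called **thinning**. Suppose a list of nonempty sets, together with $T$, has a connected intersection graph and union $U$, where $|U|\le K$. Starting from $T$, repeatedly select a set that meets and enlarges the current union. The result is a $T$-chain with support $U$. Since $|q_B|\le1$, its weight is at least the product of $|q_B|$ over the whole list.

Below, $\partial_v$ also denotes the derivative under a tilt of coordinate $v$. For $v\ge1$ this is the derivative in $h_v$.

**Lemma 2.** *For a nonempty set $B$ and $v\notin B$,*
$$
\partial_vq_B=2|B|\,q_{B+v},\qquad
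\partial_vq_{B+v}=-\sum_{C\subseteq B}\binom{|B|}{|C|}^{-1}q_{C+v}\,q_{(B\setminus C)+v}.
$$
*Also $\partial_vq_{\{v\}}=1-q_{\{v\}}^2$. When all the sets involved have size at most $K$, the absolute values of the coefficients in each rule sum to at most $2K$.*

*Proof.* The first rule restates $\partial_v\kappa_B=\kappa_{B+v}$. The third holds because $X_v^2=1$. Applying $\partial_B$ to the third gives
$$
\partial_v\kappa_{B+v}=-\sum_{C\subseteq B}\kappa_{C+v}\,\kappa_{(B\setminus C)+v},
$$
which is the second rule after normalization. The three coefficient sums are $2|B|$, $|B|+1$ and $2$. ∎

**Lemma 3.** *Suppose $\mathrm{PI}(K,2\Gamma)$ holds. For every root $T$, the squared weights of all $T$-chains sum to at most $W$. Consequently, $\sum_{1\le|A|\le K}\omega(A)^2\le(n+1)W$.*

*Proof.* Fix $v\in V$ and $1\le s<K$. Let $P=\sum_A\kappa_{A+v}P_A$, where $A$ ranges over the $s$-element subsets of $[n]\setminus\{v\}$. By Lemma 1, $\mathbb EP_B=0$ for $B\neq\emptyset$. Thus $P$ and all its derivatives of order less than $s$ have mean zero. Applying the Poincaré inequality $s$ times gives
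$$
\|P\|_2^2\le(2\Gamma)^s\sum_{j_1,\dots,j_s}\|D_{j_1}\cdots D_{j_s}P\|_2^2=(2\Gamma)^ss!\sum_A\kappa_{A+v}^2.
$$
Also $\sum_A\kappa_{A+v}^2=\mathbb E[X_vP]\le\|P\|_2$. Hence $\sum_A\kappa_{A+v}^2\le(2\Gamma)^ss!$, which means that $\sum_Aq_{A+v}^2\le(\Gamma/2)^s/s!$. The sum over $s\ge1$ is at most $\Lambda/2$.

For $v=0$ this accounts for every set containing $0$. Adding that bound to the one for $v$ shows that, for every $v\in V$,
$$
\sum_{B\ni v,\ 2\le|B|\le K}q_B^2\le\Lambda.
$$
Each new member of a chain contains one of at most $K$ existing elements. The sum over chains is therefore at most $\sum_{r=0}^{K-1}(K\Lambda)^r\le W$. Summing over singleton roots gives the last claim. ∎

Divide $[-\sigma,\sigma]$ into $8K^3$ intervals of length $\ell$, and condition on the interval containing each $h_j$. The fields remain independent and uniform on their intervals, which we take to be closed. Given the fields outside $A$, the **$A$-box** is obtained by letting the fields in $A\setminus\{0\}$ range over their intervals.

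**Lemma 4.** *Let $2\le|A|\le K$ and fix the fields outside $A$. Let $\bar\omega$ be the maximum of $\omega(A)$ on the $A$-box, and let $\mathcal T$ be a cluster with support $A$ that attains it at some point. Then $\mathcal T$ has weight at least $\bar\omega/2$ on the whole box. In particular, $\omega(A)$ varies by at most a factor of two on the box.*

*Proof.* Let $Q=\prod_{B\in\mathcal T}q_B$ and $v\in A\setminus\{0\}$. By Lemma 2, each term of $\partial_vQ$ either adds $v$ to one member, or replaces one member by two sets that share $v$ and have that member as their union. The resulting list is connected and has union $A$. By thinning, its product has absolute value at most $\bar\omega$.

There are fewer than $K$ members, so $|\partial_vQ|\le2K^2\bar\omega$ throughout the box. Two points of the box are at $\ell_1$ distance at most $K\ell\le1/(4K^2)$. Thus $Q$ changes by at most $\bar\omega/2$. ∎

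Call every two-element set **$u$-reachable**. A larger set $A$ is $u$-reachable if there is a cluster of weight at least $u$ whose support is $A$ or $A$ with one element deleted, and whose members are $u$-reachable proper subsets of $A$. Decreasing $u$ preserves reachability, and every set of size between $2$ and $K$ is $0$-reachable.

**Lemma 5.** *For $2\le|A|\le K$ there is a function $R_A(h)\in[0,1]$ such that:*

1. *every $B\subseteq A$ with $|B|\ge2$ is $R_A\omega(B)$-reachable;*
2. *$\mathbb E\big[R_A^{-1/2}\,\big|\,(h_j)_{j\notin A}\big]\le(16/\ell)^{|A|/2}$.*

*Proof.* Take $R_A=1$ when $|A|=2$. For $|A|\ge3$, let $v$ be the largest element of $A$, so that $v\ne0$. Fix the fields outside $A$ and take $\bar\omega,\mathcal T$ from Lemma 4, breaking ties in a fixed order. We will define $\xi\in[0,1]$ as a function of $h_v$ and the fields outside $A$, and set
$$
R_A=\min\Big\{\xi R_{A-v},\ \tfrac12\min_{w\in A}R_{A-w}\Big\}. \tag{6}
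$$
Property 1 holds for proper subsets by induction, so it remains to check it for $A$. If $\bar\omega=0$, it is trivial and we take $\xi=1$. Otherwise there are two cases. Which one applies depends only on the fields outside $A$.

*Case 1: all members of $\mathcal T$ are proper subsets of $A$.* Set $\xi=1$. The weight of $\mathcal T$ is at least $\omega(A)/2$, so each member $B$ has $\omega(B)\ge|q_B|\ge\omega(A)/2$. Each member lies in some $A-w$. By induction and (6), it is $R_A\omega(A)$-reachable. Hence so is $A$.

*Case 2: $A$ is a member of $\mathcal T$.* Then $|q_A|\ge\bar\omega/2$ throughout the box. Let $\varphi(y)$ be the value of $q_{A-v}$ when $h_v=y$ and the other fields in $A$ are at the left endpoints of their intervals. Lemma 2 gives
$$
|\varphi'(y)|=2(|A|-1)|q_A|\ge2\bar\omega.
$$
Thus $\varphi$ is monotone. If $y_0$ minimizes $|\varphi|$ on the interval, then $|\varphi(y)|\ge2\bar\omega|y-y_0|$. Set $\xi=|h_v-y_0|$.

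Apply Lemma 4 to $A-v$, holding $h_v$ fixed. At the actual field $h$,
$$
\omega(A-v)\ge\tfrac12|\varphi(h_v)|\ge\xi\bar\omega\ge\xi\,\omega(A).
$$
Take a cluster that attains $\omega(A-v)$ at $h$. Each member $B$ has $\omega(B)\ge|q_B|\ge\xi\omega(A)$, so it is $\xi R_{A-v}\omega(A)$-reachable. Hence so is $A$.

For property 2, in all cases
$$
\mathbb E\big[\xi^{-1/2}\,\big|\,(h_j)_{j\notin A}\big]\le\frac1\ell\int_{-\ell/2}^{\ell/2}|y|^{-1/2}\,dy\le\frac3{\sqrt\ell}.
$$
By (6),
$$
R_A^{-1/2}\le\xi^{-1/2}R_{A-v}^{-1/2}+\sqrt2\sum_{w\in A}R_{A-w}^{-1/2}.
$$
The variable $\xi$ does not depend on the fields in $A-v$. In the first term we can therefore integrate those fields first, using the induction hypothesis, and then integrate $h_v$. The conditional expectation of the right side is at most
$$
\big(3/\sqrt\ell+\sqrt2K\big)(16/\ell)^{(|A|-1)/2}\le(16/\ell)^{|A|/2},
$$
because $\sqrt2K\le1/\sqrt\ell$. ∎

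**Proof of Theorem 1.** We first show that all large cumulants are reachable. Let $E_A$ be the event that the $A$-box contains a point at which $\mathrm{PI}(K,\Gamma)$ holds and $|q_A|\ge\tau$. This event depends only on the fields outside $A$.

For two points of the box, the largest and smallest values of the density ratio differ by a factor of at most $e^{2K\ell}\le2$. Since $\operatorname{Var}(g)=\min_c\mathbb E(g-c)^2$, the inequality $\mathrm{PI}(K,\Gamma)$ at one point implies $\mathrm{PI}(K,2\Gamma)$ at the other. On $E_A$, the actual field therefore satisfies $\mathrm{PI}(K,2\Gamma)$. By Lemma 4 it also satisfies $\omega(A)\ge\tau/2$. Lemma 3 now gives the pointwise bound
$$
\sum_A\mathbf 1_{E_A}\le4(n+1)W/\tau^2.
$$
If $|q_A|\ge\tau$ and $A$ is not $\theta$-reachable, then $R_A<\theta/\tau$. By Lemma 5 and Markov's inequality, the probability that $\mathrm{PI}(K,\Gamma)$ holds and such an $A$ exists is at most
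$$
\sum_A\Pr(E_A)\,(\theta/\tau)^{1/2}(16/\ell)^{K/2}\le\delta/2.
$$
This holds for every choice of the intervals, and hence unconditionally.

Next we account for sampling. By Hoeffding's inequality, with probability $1-\delta/2$ all moments $\mathbb E\chi_A$ with $|A|\le K$ are estimated to within $\zeta$. We compute empirical cumulants as they are needed from
$$
\kappa_A=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E\chi_B,
$$
where $\pi$ ranges over the at most $K^K$ partitions of $A$. This gives $|\widehat q_A-q_A|\le K^{2K+1}\zeta=\theta/(8K)$. Lemma 1 also applies to the empirical distribution, so $|\widehat q_A|\le1$.

Every factor of a weight is at least the weight itself, and there are fewer than $K$ factors. Thus, for $u\ge\theta$:

- a chain of true weight at least $u$ has empirical weight at least $u/2$;
- a chain of empirical weight at least $u/2$ has true weight at least $u/4$.

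By the first statement and induction on size, Algorithm 1 includes every $\theta$-reachable set. By the second statement and Lemma 3, each root has at most $16W/\theta^2$ chains of empirical weight at least $\theta/2$. Every prefix of such a chain also meets the threshold, so depth-first extension enumerates them. The size of $\mathcal C$ and the running time are therefore polynomial in $n$, $W$, $K^K$ and $1/\theta$. Substituting (3) completes the proof. ∎

## B. Proofs of the Greedy Regression

We work on the success event of the preceding proof, with the parameters (4). Lemma 6 shows that the candidate list contains a monomial whose gradient is within a factor $H$ of the largest. The enlarged radius $M=HL$ compensates for that factor.

Throughout the algorithm, $\|g\|_1\le M$ and $\|z\|_1\le2M$. Put
$$
\gamma=\max_{S\subseteq[n],\ |S|\le k}|\mathbb E[z\chi_S]|.
$$

**Lemma 6.** *If $\gamma\ge2^{k+1}HM\tau$, then some $S\in\mathcal N$ has $|\mathbb E[z\chi_S]|\ge\gamma/H$.*

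*Proof.* By the identity in (5), some $A\subseteq[n]$ with $|A|\le k$ has $|\mathbb E[zP_A]|\ge2^{-k}\gamma$. By the norm bound in (5), some $S\subseteq A$ has
$$
|\mathbb E[z\chi_S]|\ge\gamma/(4^kk!)\ge\gamma/H.
$$
It remains to show that $S\in\mathcal N$. This is immediate if $A=\emptyset$. Otherwise $\mathbb EP_A=0$, so some nonempty $T$ with $z_T\ne0$ satisfies
$$
\Big|\partial_A\mathbb E_t[\chi_T]\big|_{t=0}\Big|=|\mathbb E[\chi_TP_A]|\ge\frac{2^{-k}\gamma}{2M}\ge H\tau. \tag{7}
$$

Expand $\mathbb E_t\chi_T$ as the sum, over partitions of $T$, of products of cumulants. In terms of the $q_B$, the coefficients sum to at most $2^kk!$, because $\sum_\pi\prod_{B\in\pi}(|B|-1)!=|T|!$.

Now apply $\partial_v$ once for each $v\in A$, using Lemma 2. Every product has at most $2k=K$ factors, and all its sets lie in $T\cup A$. Each differentiation therefore multiplies the sum of the absolute coefficients by at most $2K^2=8k^2$. The final sum is at most $2^kk!(8k^2)^k\le H$.

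In every product, the sets together with $T$ have a connected intersection graph. Their union is $T$ together with the elements differentiated so far. This is true initially, and the first two rules of Lemma 2 preserve it. The third rule duplicates or deletes a singleton $\{v\}$. It applies only when $v\in T$, since an element outside $T$ appears in no set before its own differentiation. So it preserves both properties as well.

By (7), one of the final products has absolute value at least $\tau$. Thinning gives a $T$-chain with support $T\cup A$ and weight at least $\tau$. Its members lie in $\mathcal C$ by Theorem 1, and its empirical weight is at least $\tau/2$. Hence $S\in\mathcal N$. ∎

**Proof of Theorem 2.** Fix a competitor $g^*$, and let $u=Ms\chi_S$ be the function selected in one iteration. Each empirical correlation has error at most $2M\zeta$. Lemma 6 gives
$$
\mathbb E[zu]\ge M\big(\gamma/H-2^{k+1}M\tau-4M\zeta\big).
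$$
This also holds when the hypothesis of Lemma 6 fails, because the selected empirical correlation is nonnegative. Since $\zeta\le\tau\le\varepsilon/(64M^2)$, we obtain from (4) that
$$
\mathbb E[zu]\ge L\gamma-\varepsilon/8\ge\mathbb E[zg^*]-\varepsilon/8.
$$

Let $\Delta=\mathbb E(X_0-g)^2-\mathbb E(X_0-g^*)^2$. Convexity gives $\Delta\le2\,\mathbb E[z(g^*-g)]$. The value after the update is
$$
\begin{aligned}
\Delta'&=\Delta-2a\,\mathbb E[z(u-g)]+a^2\|u-g\|_2^2\\
&\le(1-a)\Delta+a\varepsilon/4+4a^2M^2\\
&=(1-a)\Delta+a\varepsilon/2.
\end{aligned}
$$
Initially $\Delta\le1$, so the prescribed number of iterations gives $\Delta\le\varepsilon$.

Each iteration adds at most one root $T$. Each root has at most $16W/\tau^2$ enumerated chains, and each support has at most $4^k$ subsets. Together with Theorem 1 and (4), this gives the stated cost. ∎

## C. Proofs for Markov Random Fields

**Proof of Theorem 3.** Let $N_i$ be the neighborhood of $i$, and put
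$$
f_i=\sum_{S\ni i}J^h_S\chi_{S-i},\qquad g_i=\mathbb E[X_i\mid X_{-i}]=\tanh f_i.
$$
We have $|f_i|\le\beta+1$. Every single-site conditional probability is therefore at least $c=e^{-2(\beta+1)}/2$, and every configuration of at most $d$ variables has probability at least $c^d$. The function $g_i$ depends on at most $d$ variables and is bounded by one, so $\deg g_i\le d$ and $\|g_i\|_1\le2^d$. Set
$$
u=\frac{\varepsilon\,c^{d+1}}{10\,d\,2^d\,n}.
$$

*Forward step.* Conditional on $h_i$, the model has the form in Section 1.1, with $X_i$ as the label. Inequality (2) for the MRF implies (2) for the remaining variables. Run Algorithm 2 with $k=d$, $L=2^d$, accuracy $cu^2$ and failure probability $\delta/n$. By a union bound, we may assume that all $n$ runs succeed. Since $g_i$ is the conditional mean, the output $g$ for vertex $i$ satisfies $\|g-g_i\|_2^2\le cu^2$.

*Backward step.* Flipping one coordinate changes the probability of a configuration by a factor of at most $1/c$. Hence $\|D_j\phi\|_2\le c^{-1/2}\|\phi\|_2$ for every function $\phi$, and so
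$$
\|D_jg-D_jg_i\|_2\le u.
$$
The empirical value of $\|D_jg\|_2^2$ has error at most $M^2\zeta\le u^2$. Let $\widehat N_i$ consist of those $j\ne i$ for which this value exceeds $2u^2$.

A non-neighbor has $D_jg_i=0$ and is discarded, so $\widehat N_i\subseteq N_i$. A discarded neighbor has $\|D_jg_i\|_2\le(\sqrt3+1)u\le3u$, and therefore $|D_jg_i|\le3uc^{-d}$ everywhere. The function $\mathbb E[X_i\mid X_{\widehat N_i}]$ is an average of $g_i$ over the discarded coordinates. It is thus within $6duc^{-d}$ of $g_i$ everywhere.

*Parameter estimation.* Each entry of $\mathbb E[X_i\mid X_{\widehat N_i}]$ is a ratio of expectations of two polynomials of degree at most $d+1\le2d$, each with $\|\cdot\|_1=1$. The denominator is at least $c^d$. Since $\zeta\le u\le c^d/2$, the empirical ratio has error at most $4uc^{-d}$.

Clip this ratio to $[-\tanh(\beta+1),\tanh(\beta+1)]$ and apply $\tanh^{-1}$, which is $(1/c)$-Lipschitz on that interval. The resulting function $\widehat f_i$ satisfies
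$$
\max_x|\widehat f_i(x)-f_i(x)|\le10\,d\,u\,c^{-d-1}=\frac{\varepsilon}{2^dn}.
$$
Each multilinear coefficient has error at most the same quantity.

For nonempty $S$, put $i=\min S$ and let $\widehat J_S$ be the coefficient of $\chi_{S-i}$ in $\widehat f_i$. Both $\widehat J_S$ and $J_S^h$ vanish unless $S-i\subseteq N_i$. At most $2^dn$ sets contribute, so the total error is at most $\varepsilon$.

The ratio of the two normalized densities lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$, which bounds their total variation distance by $2\varepsilon$. If $\varepsilon\le\alpha/3$, the threshold $\alpha/2$ keeps every coefficient of magnitude at least $\alpha$ and no coefficient that is zero. This recovers the graph. Substituting $u$ into Theorem 2 gives the stated cost. ∎

**Proof of Corollary 1.** Let $C_{ij}$ be the largest total variation distance between the conditional laws of $X_i$ given two configurations that differ only at $j$, with $C_{ii}=0$. Wu (2006) proves that if the matrix $C$ has spectral radius at most $\lambda<1$, then every function $g$ satisfies
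$$
(1-\lambda)\operatorname{Var}(g)\le\sum_j\mathbb E\operatorname{Var}(g\mid X_{-j}).
$$
Since $\tanh$ is $1$-Lipschitz, $C_{ij}\le\sum_{S\ni i,j}|J_S|$ for $i\ne j$ and every $h$. The row sums of $C$, and hence its spectral radius, are at most $\lambda$. As $\operatorname{Var}(g\mid X_{-j})\le(D_jg)^2$, inequality (2) holds for every $h$ with $\Gamma=1/(1-\lambda)$. Theorem 3 applies. ∎
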